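\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\ep}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\ka}{\varkappa}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{The game of pressure and resistance with a discontinuous best response: sharp rates of convergence under a one-sided condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov proved a law of large numbers, with rates, for $N$ imitating players facing a principal whose best response is a Lipschitz function of their distribution. We replace Lipschitz continuity by a weaker one-sided condition, which allows discontinuous and multivalued responses. For continuous payoffs on compact spaces of strategies and actions, this condition implies that the kinetic equation has a unique solution. It also implies that, on bounded time intervals, the pathwise error is bounded by a multiple of the critical radius of the class of payoff functions, a quantity familiar from nonparametric statistics. For every class and every initial state this bound is attained, up to a constant, in a zero-sum game with three additional strategies and $4N$ players. For payoffs that are Lipschitz in a strategy from $\R^n$, the resulting worst-case rate is $N^{-1/3}$ if $n=1$, $(\log N/N)^{1/4}$ if $n=2$, and $N^{-1/(2n)}$ if $n\ge3$.
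\end{abstract}

\section{Introduction}

\subsection{Objectives and content}

In the game of pressure and resistance of Kolokoltsov \cite{Ko}, $N$ small players copy each other's better strategies, while a principal plays a best response to their current distribution. The basic convergence result of \cite{Ko} (Theorem 2.1 for $d$ strategies and Theorem 2.4 for strategies in $\R^n$, in the arXiv numbering) says that this distribution follows a kinetic equation as $N\to\infty$. It assumes that the payoffs and the best response are Lipschitz.

The assumption on the response is restrictive. An inspector with linear costs, or with finitely many options, changes her action abruptly when the level of violation crosses a threshold. We have two aims: to prove the convergence theorem for such principals, and to find its exact rate.

We assume only that the payoffs are continuous, that the response has a closed graph, and that the one-sided condition \eqref{M} below holds. This condition follows from the hypotheses of \cite{Ko}. It also holds when the principal gains what her action takes from the small players and the rest of their payoff is Lipschitz in the distribution. Her cost may then be any continuous function on any compact set of actions.

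Theorem \ref{thmain} bounds the pathwise error on a fixed time interval by a number $r_*$, the critical radius. This number depends only on the class of payoff functions and on the initial state. Theorem \ref{thlow} shows that $r_*$ is the right order, in the worst case over games, for every class and every initial state, once three strategies are added and the population is enlarged to $4N$. For payoffs that are Lipschitz in the strategy, and for Lipschitz test functions, the rates compare as follows.

\begin{center}
\begin{tabular}{l|c|c}
strategies & \cite{Ko}, Lipschitz response & this paper, condition \eqref{M}\\ \hline
$d$ points & $dN^{-1/3}$ & $(d/N)^{1/2}$\\
in $\R$ & $N^{-1/5}$ & $N^{-1/3}$\\
in $\R^2$ & $N^{-1/7}$ & $(\log N/N)^{1/4}$\\
in $\R^n$, $n\ge3$ & $N^{-1/(2n+3)}$ & $N^{-1/(2n)}$
\end{tabular}
\end{center}

All entries of the last column are optimal (the first for $4\le d\le N$). The last three are attained by the bias of a linear test function. For a Lipschitz response the proof gives faster rates, which also improve the estimates of \cite{Ko} for $C^2$ test functions (Remark \ref{remrates}). We do not treat the forward-looking principal, the models of growth, or the rate $1/N$ for smooth coefficients.

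Section \ref{secup} contains the convergence theorem, examples and explicit rates. Section \ref{seclow} contains the lower bounds. Notations and two probabilistic lemmas are collected in the Appendix.

\subsection{Related work on deterministic limits}

For finitely many states and Lipschitz rates the pathwise error $N^{-1/2}$ is classical, see Kurtz \cite{Ku} and, for games, \cite{BW}. The book \cite{KM} develops the theory of \cite{Ko} on discrete state spaces and includes a short discussion of discontinuous rates.

The closest results on discontinuous drifts are due to Gast and Gaujal \cite{GG} and Roth and Sandholm \cite{RS}. They prove convergence to the set of solutions of a differential inclusion in finite dimension; see \cite{AR} for a recent application to imitation. The paper \cite{GG} also gives a rate when the drift is one-sided Lipschitz in the Euclidean sense. Our condition is imposed on the payoffs instead, and it does not imply that property of the drift even for three strategies (Subsection \ref{secex}).

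For infinite strategy spaces, particle approximations of replicator-type equations were recently studied in \cite{Al} and \cite{LLM}. In mean field control with Wasserstein-Lipschitz costs, Munoz \cite{Mu} obtains the rate of convergence of empirical measures, $N^{-1/n}$ for $n\ge3$. Our lower bounds show that a discontinuous best response can slow this rate to its square root. We know of no earlier rate for such responses on an infinite strategy space.

Several tools are borrowed. Condition \eqref{M} with $L=0$ is the monotonicity of stable games, for which relative entropy is a standard Lyapunov function \cite{HS}. The martingale of Lemma \ref{lemmart} is of the kind used for Feynman--Kac particle systems \cite{DM}. Critical radii and peeling come from statistics \cite{BM,BBM}, and the penalized supremum of Lemma \ref{lemsup} is an offset complexity in the sense of \cite{LRS}. Our two regimes of exponents are those of minimum contrast estimators \cite{BM}. The Fourier argument in Theorem \ref{thrates} follows the idea of \cite{BL}. We use the chaining theorems of Talagrand \cite{Ta} and Dirksen \cite{Di}, and the matching theorem of \cite{AKT}.

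\subsection{Informal description of the mechanism}

The following picture is only a guide to the proofs. Random imitation makes the population fluctuate around its deterministic limit. A principal with many possible actions can fit her action to these fluctuations. If she distorts the payoffs by an amount $r$ in mean square, she gains an amount $\om(r)$ that measures the richness of the payoff class. The population then moves by about $r$ in the direction that is bad for her, which costs her about $r^2$. The two effects balance when $\om(r)=r^2$, and this equation defines $r_*$.

A Lipschitz response prevents her from making a large change for a small gain. A discontinuous response does not.

\section{The best response principal without continuity}
\label{secup}

\subsection{Compact strategy space}

Let $Z$ and $\BC$ be compact metric spaces of strategies of the small players and of actions of the principal. The payoff $R(z,\mu,b)$ of a small player is a continuous function on $Z\times\PC(Z)\times\BC$. After a rescaling of time we may assume that $|R|\le1$ and that the constant in the rate of meetings is $1$.

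The response of the principal is a family of nonempty sets $b^*(\mu)\subset\BC$ with a closed graph. The main example is $b^*(\mu)=\operatorname{argmax}_bB(\mu,b)$ for a continuous payoff $B$.

Let $N$ players start with strategies $z_1,\dots,z_N$, and let $\mu_0=N^{-1}\sum_i\delta_{z_i}$. When their distribution is $\mu$, the principal plays an action $b_N(\mu)$, and each player with strategy $y$ copies each player with strategy $z$ at the rate
\[
N^{-1}\,[R(z,\mu,b_N(\mu))-R(y,\mu,b_N(\mu))]^+ .
\]
This defines a finite Markov chain $\mu^N_t$ with $\mu_0^N=\mu_0$. We call $b_N$ an \emph{$\ep$-response} if for each state $\mu$ there is $b\in b^*(\mu)$ with
\[
\|R(\cdot,\mu,b_N(\mu))-R(\cdot,\mu,b)\|\le\ep .
\]
Any selection from $b^*$ is a $0$-response.

In the limit the principal may switch infinitely fast between her best responses. The kinetic equation is therefore
\begin{equation}\label{kin}
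\dot\mu_t=[\rho_t-(\rho_t,\mu_t)]\,\mu_t,\qquad \rho_t(z)=\int_{\BC}R(z,\mu_t,b)\,\pi_t(db),
\end{equation}
where $\pi_t$ is a measurable family of probability laws with $\pi_t(b^*(\mu_t))=1$ for almost all $t$. We understand it in the integrated form
\begin{equation}\label{kinint}
\mu_t=\frac{e^{\theta_t}\mu_0}{(e^{\theta_t},\mu_0)},\qquad\theta_t=\int_0^t\rho_s\,ds .
\end{equation}
For single-valued $b^*$ this is the equation of \cite{Ko}.

A \emph{payoff class} is a compact convex symmetric subset $K$ of the unit ball of $C(Z)$ that contains the constant $1$. A game is \emph{of class $K$} if all the functions $R(\cdot,\mu,b)$ belong to $K$. Every game is of some class, since the closed convex hull of a compact subset of $C(Z)$ is compact. For a signed measure $\nu$ put
\[
\|\nu\|_K=\max_{f\in K}(f,\nu),\qquad [\nu]_K=\max\{(f,\nu): f\in K,\ \|f\|\le\|\nu\|_K\}.
\]
Our one-sided condition is that, for some $L\ge0$, all $\mu,\mu'\in\PC(Z)$ and all $b\in b^*(\mu)$, $b'\in b^*(\mu')$,
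\begin{equation}\label{M}
\big(R(\cdot,\mu,b)-R(\cdot,\mu',b'),\,\mu-\mu'\big)\le L\,[\mu-\mu']_K. \tag{M}
\end{equation}
For $Z=\{1,\dots,d\}$ and $K=[-1,1]^d$ we have $\|\nu\|_K=|\nu|_1$, and $[\mu-\mu']_K$ lies between $|\mu-\mu'|_1^2/2$ and $|\mu-\mu'|_1^2$.

Let $\zeta_1,\zeta_2,\dots$ be independent with density $e^{-|x|}/2$, and let $\|f\|_2^2=(f^2,\mu_0)$. Define
\[
\om(r)=\E\max\Big\{\frac1N\sum_{i=1}^N\zeta_if(z_i):\ f\in K,\ \|f\|_2\le r\Big\}.
\]
This function is nondecreasing, is bounded by $1$, and is constant for $r\ge1$. The ratio $\om(r)/r$ is nonincreasing, because $K$ is convex and contains $0$. Constant functions give $\om(r)\ge cr/\sqrt N$ for $r\le1$. Hence the equation $\om(r)=r^2$ has a unique positive root $r_*$, the \emph{critical radius}, and
\begin{equation}\label{rstar}
c/\sqrt N\le r_*\le1,\qquad r_*^2\le\om(1)\le r_*,\qquad \om(r)\le rr_*\quad(r\ge r_*).
\end{equation}

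\begin{theorem}\label{thmain}
Let a game of class $K$ satisfy \eqref{M}, and let $T>0$. The following statements hold with a constant $C$ that depends only on $T$ and $L$.

(i) For every initial probability law, \eqref{kin} has a unique solution $(\mu_t)_{t\ge0}$. Any two solutions satisfy
\begin{equation}\label{stab}
\sup_{t\le T}\|\mu'_t-\mu_t\|_K^2\le C\Delta,\qquad\Delta=\max_{f,g\in K}|(fe^{2Tg},\mu_0'-\mu_0)|.
\end{equation}

(ii) If $b_N$ is an $\ep$-response and $\mu_t$ is the solution with $\mu_0=\mu^N_0$, then
\begin{equation}\label{main}
\E\sup_{t\le T}\|\mu^N_t-\mu_t\|_K^2\le C(r_*^2+\ep^2).
\end{equation}

(iii) If, in addition, $b^*$ is single-valued and
\begin{equation}\label{lip}
\|R(\cdot,\mu,b^*(\mu))-R(\cdot,\mu',b^*(\mu'))\|\le L\|\mu-\mu'\|_K
\end{equation}
for all $\mu,\mu'$, then \eqref{main} holds with $\om(1)$ in place of $r_*$.
\end{theorem}

\begin{remark}
(i) For $g$ Lipschitz with respect to $\|\cdot\|_K$ and $t\le T$, estimate \eqref{main} gives $|\E g(\mu_t^N)-g(\mu_t)|\le C(r_*+\ep)\|g\|_{Lip}$. This is the form of the estimates in \cite{Ko}.

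(ii) If $\ep\to0$ and $\mu^N_0$ converges weakly, then the chains converge weakly to the solution started from the limit, uniformly on $[0,T]$ and in probability. Indeed, \eqref{M} is preserved when $K$ is enlarged, so we may assume that $\|\cdot\|_K$ metrizes weak convergence. Then $\Delta\to0$ by compactness of $K$. Also $r_*\to0$, since $\om(1)\le\eta+k\sqrt{2/N}$ when $K$ has an $\eta$-net with $k$ elements.

(iii) Statement (iii) of the theorem is the usual Gronwall argument. It is included for comparison with \cite{Ko}.
\end{remark}

\begin{proof}
\emph{Step 1: existence.} For an integer $k$, define $\theta^k_t$ and $\mu^k_t$ by \eqref{kinint}, using on each interval $[i/k,(i+1)/k)$ the payoff $R(\cdot,\mu^k_{i/k},b^k_t)$ with a constant action $b^k_t\in b^*(\mu^k_{i/k})$. The curves $\theta^k$ are $1$-Lipschitz in $C(Z)$, and $\theta^k_t\in tK$. Along a subsequence they converge locally uniformly to a curve $\theta$. The measures $\mu^k_t$ then converge to the corresponding $\mu_t$ in total variation, locally uniformly in $t$.

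Along a further subsequence the measures $dt\,\delta_{b_t^k}(db)$ converge vaguely to a measure $dt\,\pi_t(db)$. Each point $(t,b)$ of its support is a limit of points $(t_k,b^k_{t_k})$. Since the graph of $b^*$ is closed, $b\in b^*(\mu_t)$. By uniform continuity of $R$ we can pass to the limit in the integral that defines $\theta^k_t$. This gives \eqref{kinint}.

\emph{Step 2: an entropy identity.} Let $\mu_t$ be a solution, with payoffs $\rho_t$. Let $\mu'_t$ be either a second solution, with payoffs $\rho_t'$, or the chain $\mu_t^N$, with $\rho'_t=R(\cdot,\mu^N_t,b_N(\mu^N_t))$. In the first case set $\ep=0$. Put
\[
\bar\rho_t=\rho_t-(\rho_t,\mu_t),\qquad \bar\rho'_t=\rho'_t-(\rho'_t,\mu'_t),
\]
\[
q_t=\exp\int_0^t\bar\rho_s\,ds,\quad p_t=\exp\int_0^t\bar\rho'_s\,ds,\quad u_t=\log\frac{p_t}{q_t},\quad\xi_t=\frac{\mu'_t}{p_t}-\mu_0 .
\]
For $t\le T$ we have $\log p_t,\log q_t\in2TK$ and $u_t\in4TK$. Also $\mu_t=q_t\mu_0$. In the first case $\xi_t=\mu_0'-\mu_0$ is constant. In the second it is the martingale of Lemma \ref{lemmart}. In both cases
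\begin{equation}\label{split}
\mu'_t-\mu_t=(p_t-q_t)\mu_0+p_t\xi_t,
\end{equation}
and therefore
\begin{equation}\label{normsplit}
\|\mu_t'-\mu_t\|_K\le C\|u_t\|_2+V,\qquad V=\sup_{t\le T}\|p_t\xi_t\|_K .
\end{equation}

Consider the relative entropy of $\mu_t$ with respect to the unnormalized measure $p_t\mu_0$,
\[
D_t=(e^{u_t}-1-u_t,\,\mu_t).
\]
Since $u_t$ and $\log q_t$ are bounded, $c\|u_t\|_2^2\le D_t\le C\|u_t\|_2^2$. Differentiation gives
\[
\dot D=(\bar\rho\,(e^u-1-u),\mu)+((p-q)\dot u,\mu_0),\qquad \dot p-\dot q=p\dot u+\bar\rho\,(p-q).
\]
In the differential of $D+(p-q,\xi)$ the terms with $\dot u$ add up to $(\dot u,\mu'-\mu)$, by \eqref{split}. This equals $(\rho'-\rho,\mu'-\mu)$, because $\mu'-\mu$ has total mass zero. Thus
\begin{equation}\label{ident}
D_t+(p_t-q_t,\xi_t)=\int_0^tI_s\,ds+M_t,\qquad M_t=\int_0^t(p_s-q_s,d\xi_s),
\end{equation}
where
\[
I=(\rho'-\rho,\mu'-\mu)+(\bar\rho\,(e^u-1-u),\mu)+(\bar\rho\,(p-q),\xi).
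\]

We now average \eqref{M} over the mixed actions and use the definition of an $\ep$-response. For almost all $t$ this gives a function $h_t\in(2+L)K$ such that
\[
(\rho_t'-\rho_t,\mu_t'-\mu_t)\le(h_t,\mu'_t-\mu_t),\qquad\|h_t\|\le\ep+L\|\mu'_t-\mu_t\|_K .
\]
We use $h_t$ only in pointwise estimates, so its measurability plays no role. By \eqref{split} and \eqref{normsplit},
\begin{equation}\label{hbound}
\|u_t\|_2^2+\|h_t\|^2\le C(D_t+\ep^2+V^2)
\end{equation}
and
\begin{equation}\label{Ibound}
I_t\le C(D_t+\ep^2+V^2)+\big(h_tp_t+\bar\rho_t(p_t-q_t),\,\xi_t\big).
\end{equation}

\emph{Step 3: two solutions.} Here $M=0$ and $V\le\Delta\le C$. The terms with $\xi$ in \eqref{ident} and \eqref{Ibound} are bounded in absolute value by $C\Delta$. Gronwall's lemma gives $D_t\le C\Delta$, and \eqref{stab} follows from \eqref{normsplit}. If $\mu_0'=\mu_0$, then $D_t=0$. Hence $p_t=q_t$ almost everywhere for $\mu_0$, and $\mu'_t=\mu_t$. This proves (i).

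\emph{Step 4: the chain.} We apply Lemma \ref{lemsup}, with $\ka=4T+2+L$, to four terms. The functions $q_t$ and $\bar\rho_t$ are nonrandom and bounded, so they may enter the function $\Phi$ of that lemma. All variables denoted by $W$, with or without indices, are nonnegative and have expectation at most $Cr_*^2$.

First, the choice $\Phi(z,v,w)=we^v$ gives
\begin{equation}\label{Vbound}
\E V^2\le C\om(1)^2\le Cr_*^2.
\end{equation}

Second, for fixed $t$ take $\Phi(z,v,w)=q_t(z)[we^v+\bar\rho_t(z)(e^v-1)]$ and substitute $(u_t,h_t)$. The last term of \eqref{Ibound} is then at most $\|u_t\|_2^2+\|h_t\|^2+W_t$. By \eqref{hbound},
\[
I_t\le C(D_t+\ep^2+V^2)+W_t .
\]

Third, write
\[
(p_t-q_t,\xi_t)=(e^{u_t}-1,\xi_t)+\int_0^t\big(\bar\rho_sq_s(e^{u_t}-1),\xi_t\big)\,ds .
\]
Apply the lemma to $e^v-1$ and, for each $s$, to $\bar\rho_s(z)q_s(z)(e^v-1)$, and integrate in $s$. With $\eta$ small enough we obtain, for all $t\le T$ simultaneously,
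\[
|(p_t-q_t,\xi_t)|\le(1+T)\eta\|u_t\|_2^2+W'\le D_t/2+W' .
\]
Now \eqref{ident} and Gronwall's lemma, applied to each path, give
\[
D^*:=\sup_{t\le T}D_t\le C\Big(\ep^2+V^2+W'+\int_0^TW_t\,dt+\sup_{t\le T}|M_t|\Big).
\]

Fourth, we use \eqref{qv} and the lemma with $\Phi=q_t(z)^2(e^v-1)^2$. They give
\[
\E M_T^2\le\frac CN\int_0^T\E\big((p_t-q_t)^2,\mu_0+\xi_t\big)\,dt\le\frac CN(\E D^*+r_*^2).
\]
By Doob's inequality and $N^{-1/2}\le Cr_*$,
\[
\E D^*\le C(\ep^2+r_*^2)+Cr_*(\E D^*+r_*^2)^{1/2}.
\]
Since $D^*$ is bounded, it follows that $\E D^*\le C(\ep^2+r_*^2)$. Together with \eqref{normsplit} and \eqref{Vbound} this proves (ii).

\emph{Step 5: the Lipschitz case.} Under \eqref{lip} we have $\|\dot u_t\|\le2\ep+(2L+1)\|\mu^N_t-\mu_t\|_K$. By \eqref{normsplit} and Gronwall's lemma, $\sup_{t\le T}\|\mu^N_t-\mu_t\|_K\le C(V+\ep)$. Statement (iii) follows from \eqref{Vbound}.
\end{proof}

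\subsection{Basic examples}
\label{secex}

The definition of $[\nu]_K$ shows that
\begin{equation}\label{obs}
h\in2K,\quad\|h\|\le L\|\nu\|_K\quad\Longrightarrow\quad(h,\nu)\le\max(2,L)\,[\nu]_K .
\end{equation}
So \eqref{lip} implies \eqref{M}, with the constant $\max(2,L)$. After normalization, the hypotheses of Theorems 2.1 and 2.4(i) of \cite{Ko} imply \eqref{lip}, with $K=[-1,1]^d$ and with the class $K_1$ of the next subsection respectively. The error $\ep(N)$ in the response that appears there gives $\ep\le C\ep(N)$.

The main new example is an antagonistic principal. Let
\begin{equation}\label{antag}
R(z,\mu,b)=R^0(z,\mu)-P(z,b),\qquad B(\mu,b)=\lambda\,(P(\cdot,b),\mu)-c(b)+B^0(\mu),
\end{equation}
where $\lambda>0$, all functions are continuous, and $\|R^0(\cdot,\mu)-R^0(\cdot,\mu')\|\le L\|\mu-\mu'\|_K$. If $b$ and $b'$ are best responses to $\mu$ and $\mu'$, then $B(\mu,b)\ge B(\mu,b')$ and $B(\mu',b')\ge B(\mu',b)$. The sum of these inequalities gives
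\[
(P(\cdot,b)-P(\cdot,b'),\mu-\mu')\ge0 .
\]
Together with \eqref{obs} this proves \eqref{M}. We call the game \emph{zero-sum} when $R=-P$ and $B=(P(\cdot,b),\mu)$. In that case \eqref{M} holds with $L=0$.

The inspection game of \cite{KPY} has the form \eqref{antag}. A violator with illegal profit $l(z)$ is caught with probability $p(z,b)$. She then loses this profit and pays a fine $\varphi(z)$. The inspector receives $(p\varphi-(1-p)l,\mu)-c(b)$, so that $P=p(l+\varphi)$. The cost $c$ is strictly convex in \cite{KPY}; here it is an arbitrary continuous function.

To compare with \cite{GG}, take three strategies with shares $x_1,x_2,x_3$, actions $b\in\{0,1\}$, payoffs $R=-b\1_{\{1\}}$ and $B=b(x_1-1/2)$. This is a case of \eqref{antag}. Across the line $x_1=1/2$ the drift jumps by $(-1/4,x_2/2,x_3/2)$. If the drift were one-sided Lipschitz for some scalar product, every jump would be orthogonal to the direction $(0,1,-1)$ of this line. That is impossible, since two distinct jumps differ by a nonzero multiple of $(0,1,-1)$.

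Finally, \eqref{M} cannot simply be dropped. Take two strategies with payoffs $b$ and $-b$, where $b=\pm1$, and let $B=b(x_1-x_2)$. Then $b\equiv1$ and $b\equiv-1$ give different solutions from $(1/2,1/2)$.

\subsection{Explicit rates}

For a compact $Z\subset\R^n$ and an integer $s\ge1$, let $K_s=K_s(Z)$ consist of the restrictions to $Z$ of functions on $\R^n$ whose weak partial derivatives of orders $0,\dots,s$ are bounded by $1$. This is a payoff class. The norm $\|\cdot\|_{K_1}$ is equivalent to the bounded Lipschitz norm on measures used in \cite{Ko}. For $N\ge2$ put
\[
r_N=\begin{cases}N^{-s/(2s+n)},&n<2s,\\ (\log N/N)^{1/4},&n=2s,\\ N^{-s/(2n)},&n>2s.\end{cases}
\]

\begin{theorem}\label{thrates}
(i) If $K$ spans a space of dimension $d$, then $r_*\le\sqrt{2d/N}$ for every initial state. If $Z=\{1,\dots,d\}$, $K=[-1,1]^d$, and each strategy is used initially by at least $N/(2d)$ players, then $r_*\ge c\sqrt{d/N}$ with an absolute $c>0$.

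(ii) If $K=K_s$, then $r_*\le Cr_N$ and $\om(1)\le C\max(N^{-1/2},r_N^2)$ for every initial state. Here $C$ depends only on $n$, $s$ and the diameter of $Z$.
\end{theorem}

\begin{remark}\label{remrates}
Statement (i) and the case $s=1$ of (ii) give the table of the Introduction. Under the Lipschitz hypotheses of \cite{Ko}, Theorem \ref{thmain}(iii) gives the rates $N^{-1/2}$, $(\log N/N)^{1/2}$ and $N^{-1/n}$ for $n=1$, $n=2$ and $n\ge3$. The rate in \cite{Ko} for $C^2$ test functions is $N^{-1/(n+2)}$. For $d$ strategies it is $d/\sqrt N$, against our $\sqrt{d/N}$.
\end{remark}

\begin{proof}
Identify a function with the vector of its values at $z_1,\dots,z_N$. Give $\mathbf C^N$ the scalar product $\langle v,w\rangle=N^{-1}\sum_iv_i\overline{w_i}$, whose norm agrees with $\|\cdot\|_2$. Then $\E|\langle\zeta,v\rangle|^2=2\|v\|_2^2/N$. Hence $\E\|\Pi\zeta\|_2^2=2k/N$ for an orthogonal projection $\Pi$ of rank $k$.

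(i) Projection onto the span of $K$ gives $\om(r)\le r\sqrt{2d/N}$. For the lower bound, take functions with values $\pm r$, where $r\le1$. They give
\[
\om(r)\ge\frac rN\sum_{y=1}^d\E\Big|\sum_{i:z_i=y}\zeta_i\Big|\ge cr\sqrt{d/N}.
\]

(ii) After multiplication by a fixed smooth cutoff, each $f\in K_s$ extends to a periodic function with a fixed period and with derivatives up to order $s$ bounded by $C$. Its coefficients in the Fourier basis $e_k$, $k\in\mathbf Z^n$, satisfy $\sum_k|k|^{2s}|\hat f_k|^2\le C$.

Take a smooth function $\chi$ with values in $[0,1]$, supported in the unit ball and equal to $1$ near $0$. Put $f_l=\sum_k\chi(k/l)\hat f_ke_k$. This is the convolution of $f$ with a rescaled Schwartz kernel of integral $1$ whose higher moments vanish. By Taylor's formula, $\|f-f_l\|\le Cl^{-s}$.

Let $1\le m\le l$, and let $\Pi$ project onto the span of the $e_k$ with $|k|\le m$. Then
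\[
\langle\zeta,f\rangle=\langle\Pi\zeta,f\rangle+\langle\zeta-\Pi\zeta,f_l\rangle+\langle\zeta-\Pi\zeta,f-f_l\rangle .
\]
The variable $\langle\zeta-\Pi\zeta,e_k\rangle$ vanishes for $|k|\le m$, and its second moment is always at most $2/N$. The Cauchy--Schwarz inequality, applied to each of the three terms, gives
\[
\om(r)\le C\Big[r\Big(\frac{m^n}N\Big)^{1/2}+\Big(\frac1N\sum_{m<|k|\le l}|k|^{-2s}\Big)^{1/2}+l^{-s}\Big].
\]
The choice $m=1$, $l=N^{1/n}$ proves the bound for $\om(1)$. For $n\ge2s$ the bound for $r_*$ follows from $r_*^2\le\om(1)$. For $n<2s$ take $m=N^{1/(2s+n)}$ and let $l\to\infty$. Then $r_*^2\le C(r_*r_N+r_N^2)$, so $r_*\le Cr_N$.
\end{proof}

\section{A principal who responds to noise}
\label{seclow}

\subsection{General lower bound}

Fix a payoff class $K$ on $Z$ and an initial state $\mu_0$ of $N\ge2$ players. The symbols $\|\cdot\|_2$, $\om$ and $r_*$ continue to refer to them.

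Let $Z^+$ be $Z$ with three isolated strategies $z_\circ,z_+,z_-$ added. Let $K^+$ consist of the functions on $Z^+$ that are bounded by $1$ and whose restrictions to $Z$ lie in $K$. We extend functions on $Z$ by zero and put $\phi=\1_{\{z_+\}}-\1_{\{z_-\}}$. We place $N$ more players at each new strategy, which gives $4N$ players with the distribution
\[
\mu_0^+=(\mu_0+\delta_{z_\circ}+\delta_{z_+}+\delta_{z_-})/4 .
\]

Let $\om^+$ and $r_*^+$ correspond to $K^+$ and $\mu_0^+$. Treating the three new strategies as in Theorem \ref{thrates}(i), we get $\om^+(r)\le\om(2r)/4+r\sqrt{3/(2N)}$. By \eqref{rstar},
\begin{equation}\label{rplus}
r_*^+\le Cr_*
\end{equation}
with an absolute constant. So for zero-sum games of class $K^+$ with exact best responses, Theorem \ref{thmain} bounds the error by $Cr_*$. We now construct games that attain this bound.

Let $\AC\subset[0,1]\times K$ be a compact set containing $(0,0)$. In the zero-sum game $\Gamma(\AC)$ the actions are the points of $\AC$ and one isolated action $b_\circ$. The fines are
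\[
P(\cdot,b_\circ)=\1_{\{z_\circ\}}-\frac1{16},\qquad P(\cdot,(a,f))=\frac{f+a\phi}{32}.
\]
This game is of class $K^+$. The action $b_\circ$ drives players out of $z_\circ$ and so creates noise. The component $f$ lets the principal profit from this noise, and the component $a\phi$ records that she has done so.

We write $\nu_t$ for the chain of $4N$ players under an arbitrary selection of exact best responses, and $\mu_t^+$ for the solution of \eqref{kin}. Both start from $\mu_0^+$.

\begin{lemma}\label{lemlow}
Suppose that

(a) $(f,\mu_0)=0$ and $\|f\|_2\le a$ for all $(a,f)\in\AC$.

\noindent Then $(\phi,\mu_t^+)=0$ for all $t$, and $\E\sup_{t\le5}(\phi,\nu_t)^2\ge1/(80N)$. Suppose also that, for some $r\in(0,1]$ and $\Lambda\ge1$ with $r_*\le\Lambda r$,

(b) $\|f\|_2=0$ whenever $(a,f)\in\AC$ and $a<r$;

(c) the set $F=\{f:(r,f)\in\AC\}$ is nonempty and symmetric, and
\[
\E\max_{f\in F}\frac1N\sum_{i=1}^N\zeta_if(z_i)\ge r^2/\Lambda .
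\]
Then $\E(\phi,\nu_5)\le-cr$, provided that $r\sqrt N\ge C$. The constants $c,C>0$ depend only on $\Lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: the limit.} Let the principal play $b_\circ$ until the share of $z_\circ$ falls to $1/16$, and $(0,0)$ afterwards. Outside $z_\circ$ the resulting measure stays proportional to $\mu_0^+$. By (a), all actions in $\AC$ pay zero along this curve, so the chosen actions are best responses. By uniqueness the curve is $\mu^+_t$. In particular $(\phi,\mu_t^+)=0$.

\emph{Step 2: a P\'olya urn.} Let $J=\lceil N/2\rceil$, and let $\sigma$ be the time of the $J$th jump. Before $\sigma$ at least $N/2$ players use $z_\circ$. The action $b_\circ$ then pays at least $1/16$, and every other action pays at most $1/32$. So only $b_\circ$ is played before $\sigma$.

At each of these jumps a player leaves $z_\circ$ and copies a uniformly chosen player outside $z_\circ$. The total jump rate depends only on the number of jumps made, and it is at least $3N/8$. Hence $\sigma$ is independent of $\nu_\sigma$. Moreover $\E\sigma\le8J/(3N)\le2$, so $\Prob(\sigma\le5)\ge3/5$.

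The $J$ choices are the draws from a P\'olya urn that starts with one ball for each of the $3N$ players outside $z_\circ$. By the standard representation of this urn \cite{BlM}, they are conditionally independent with a common law $w$, where $w_i=\beta_i/\sum_{j\le3N}\beta_j$ and the $\beta_j$ are independent standard exponential variables.

Thus $4N(\phi,\nu_\sigma)$ is a sum of $J$ variables with second moments $2/3$ and nonnegative mixed moments. It follows that
\[
\E\sup_{t\le5}(\phi,\nu_t)^2\ge\frac35\cdot\frac{2J/3}{16N^2}\ge\frac1{80N}.
\]
This proves the first assertion.

\emph{Step 3: the noise is profitable.} Put $S=\max_{f\in F}(f,\nu_\sigma)\ge0$, and choose a maximizer $f^*$ as a function of $\nu_\sigma$. We have
\[
\E S\ge\frac J{4N}\,\E\max_F\sum_{i\le N}w_if(z_i)=\frac J{12N^2}\,\E\max_F\sum_{i\le N}\beta_if(z_i)\ge\frac{r^2}{48\Lambda}.
\]
The first inequality is Jensen's inequality given $w$, together with $\sum_if(z_i)=0$. The equality holds because $w$ is independent of $\sum_j\beta_j$. The last inequality follows from (c) and the symmetry of $F$, since $\zeta_i$ is distributed as the difference of two independent copies of $\beta_i$.

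From now on $p_t$ and $\xi_t$ are those of Lemma \ref{lemmart} for the chain $\nu_t$, with $T=5$. On $\{\sigma\le5\}$ the function $p_\sigma$ is constant on $Z$, so $|(f,\nu_\sigma)|\le C|(f,\xi_\sigma)|$ for $f\in F$. By \eqref{rstar} and \eqref{rplus} we have $\om^+(r)\le Cr^2$. Lemma \ref{lemsup} and the independence of $S$ and $\sigma$ now give $\E S^2\le Cr^4$. By the Paley--Zygmund inequality there are $c_1,c_2>0$ such that
\begin{equation}\label{PZ}
\Prob(\sigma\le5,\ S\ge c_1r^2)\ge2c_2 .
\end{equation}

\emph{Step 4: a good event.} Let $(a_t,f_t)$ be the action played at time $t$, with the value $(0,0)$ when $b_\circ$ is played. Let $\tau_t$ be the time spent on $b_\circ$ up to time $t$, and let $A_t=\frac1{32}\int_0^ta_s\,ds$. The centered payoff in the chain is
\[
k_t-\frac{f_t+a_t\phi}{32}-\dot\tau_t\1_{\{z_\circ\}},
\]
where $k_t$ is a number with $|k_t|\le1$. Put $G_t=\exp\int_0^tk_s\,ds$, so that $e^{-5}\le G_t\le e^5$ for $t\le5$. Then $p_t(z_\pm)=G_te^{\mp A_t}$ and $p_t(z_\circ)=G_te^{-\tau_t}$. In particular,
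\begin{equation}\label{phi}
\frac{(\phi,\nu_t)}{G_t}=-\frac12\sinh A_t+e^{-A_t}\xi_t(z_+)-e^{A_t}\xi_t(z_-).
\end{equation}
For $\sigma\le t\le5$ we also have
\begin{equation}\label{fstar}
\frac{(f^*,\nu_t)}{G_t}=\frac S{G_\sigma}-\frac1{32}\int_\sigma^t\frac{(f^*f_s,\nu_s)}{G_s}\,ds+M_t,
\end{equation}
where $M_t=\int_0^t\1_{\{s>\sigma\}}G_s^{-1}(p_sf^*,d\xi_s)$.

Lemma \ref{lemsup} with $\Phi=v^2$ gives $(f^2,\mu_0^++\xi_t)\le2a^2+W$ for all $(a,f)\in\AC$ and $t\le5$, where $\E W\le Cr^2$. By (b), the left side vanishes when $a<r$. By \eqref{qv} it follows that $\E M_5^2\le Cr^2/N$. Also $\E\xi_5(y)^2\le C/N$ for every $y$.

By the inequalities of Doob and Markov, we can choose $H$, depending only on $\Lambda$, so that with probability at least $1-c_2$
\begin{equation}\label{good}
|\xi_t(y)|\le\frac H{\sqrt N},\qquad|M_t|\le\frac{Hr}{\sqrt N},\qquad(f^2,\nu_t)\le Ha^2
\end{equation}
for all $t\le5$, $y\in\{z_\circ,z_+,z_-\}$ and $(a,f)\in\AC$. Let $\Omega$ be the intersection of this event with the event in \eqref{PZ}. Then $\Prob(\Omega)\ge c_2$.

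\emph{Step 5: the principal acts.} We claim that $A_5\ge\eta r$ on $\Omega$, if $\eta\le1/32$ is small enough and $r\sqrt N$ is large enough. Suppose that $A_5<\eta r$ at a point of $\Omega$. By \eqref{good} and the Cauchy--Schwarz inequality, $|(f^*f_s,\nu_s)|\le Hra_s$. So \eqref{phi} and \eqref{fstar} give, for $\sigma\le t\le5$,
\[
\frac{(f^*,\nu_t)-r|(\phi,\nu_t)|}{G_t}\ge r^2\Big(e^{-5}c_1-(e^5H+1)\eta-\frac{4H}{r\sqrt N}\Big)>0 .
\]
By (b), the action $(r,f^*)$ is then strictly better than every action with $a<r$. Hence at each time $t\le5$ either $b_\circ$ is played or $a_t\ge r$.

When $b_\circ$ is played, it is at least as good as $(0,0)$. Assuming, as we may, that $H/\sqrt N\le1/12$, we have at such times
\[
\frac1{16}\le\nu_t(z_\circ)\le\frac{\nu_t(z_\circ)}{\nu_t(z_-)}\le e^{-\tau_t}\,\frac{1/4+\xi_t(z_\circ)}{1/4+\xi_t(z_-)}\le2e^{-\tau_t}.
\]
Since $\tau$ grows only at these times, $\tau_5\le\log32<4$. So $a_t\ge r$ during a time of at least $1$, and $A_5\ge r/32$. This contradiction proves the claim.

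Taking expectations in \eqref{phi}, and using $A_5\ge0$, we obtain
\[
\E(\phi,\nu_5)\le-\tfrac12e^{-5}c_2\eta r+C/\sqrt N .
\]
This is at most $-cr$ when $r\sqrt N$ is large.
\end{proof}

\begin{theorem}\label{thlow}
There are absolute constants $c,C>0$ with the following property. For every payoff class $K$ and every initial state of $N\ge2$ players, there is a zero-sum game of class $K^+$ in which, for every selection of exact best responses,
\[
\E\sup_{t\le5}\|\nu_t-\mu_t^+\|_{K^+}^2\ge c\,r_*^2 .
\]
If $r_*\sqrt N\ge C$, then also $|\E(\phi,\nu_5)-(\phi,\mu_5^+)|\ge c\,r_*$.
\end{theorem}

\begin{proof}
Let $\AC$ consist of $(0,0)$ and the pairs $(r_*,(f-(f,\mu_0))/2)$ with $f\in K$ and $\|f\|_2\le r_*$. Conditions (a) and (b) hold with $r=r_*$. The expectation in (c) is at least $(r_*^2-r_*\sqrt{2/N})/2$. So (c) holds with $\Lambda=4$ when $r_*\sqrt N\ge2\sqrt2$.

Since $\phi\in K^+$, Lemma \ref{lemlow} gives both assertions when $r_*\sqrt N$ exceeds an absolute constant. Otherwise the first assertion follows from the bound $1/(80N)$ of that lemma.
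\end{proof}

\subsection{Strategies in a Euclidean space}

Let $Z=[0,1]^n$ and $K=K_s$. Place $z_\circ,z_+,z_-$ at three fixed points of $\R^n$ outside the cube. Smooth cutoffs show that $K_s^+\subset CK_s(Z^+)$, and division of the payoffs by $C$ only rescales time. So Theorem \ref{thrates}(ii) applies to the games below. Outside the borderline dimension, a single game serves for all large $N$.

\begin{theorem}\label{thcube}
(i) If $n\ne2s$, there are a zero-sum game of class $K_s^+$ and a constant $c>0$, both independent of $N$, with the following property. For every large $N$ there is an initial state of $4N$ players such that, for every selection of exact best responses,
\begin{equation}\label{bias}
|\E(\phi,\nu_5)-(\phi,\mu^+_5)|\ge c\,r_N .
\end{equation}

(ii) If $n=2$ and $s=1$, the same holds with a game that depends on $N$.
\end{theorem}

\begin{remark}
For $s=1$ this covers all dimensions. For $n=2s>2$, Theorem \ref{thlow} still applies, but we do not prove that the largest critical radius is of order $r_N$.
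\end{remark}

\begin{proof}
(i) Let $y=(1/4,1/2,\dots,1/2)$ and $y'=(3/4,1/2,\dots,1/2)$. Choose a smooth function $\psi$ supported in $(0,1)^n$, with derivatives of orders $0,\dots,s$ bounded by $1$. Require that $\psi(y)\ne0$ and that $\psi$ be odd under the reflection $x\mapsto1-x$ of the first coordinate. For $j\ge0$ and signs $\alpha_l=\pm1$, indexed by $l\in\{0,\dots,4^j-1\}^n$, put
\[
f_{j,\alpha}(z)=4^{-js}\sum_l\alpha_l\,\psi(4^jz-l),\qquad a_j=\begin{cases}4^{-js},&n<2s,\\ 2^{-js},&n>2s.\end{cases}
\]
Then $f_{j,\alpha}\in K_s$ and $\|f_{j,\alpha}\|\le a_j$. Let $\AC$ consist of $(0,0)$ and all the pairs $(a_j,f_{j,\alpha})$. This set is compact and does not depend on $N$.

If $n<2s$, let $j$ be the least integer with $4^{j(2s+n)}\ge N$. If $n>2s$, let it be the largest integer with $2\cdot4^{jn}\le N$. Put $k=4^{jn}$ and $r=a_j$. In both cases, for large $N$, the number $r$ is of order $r_N$, and
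\[
2k\le N,\qquad4^{-js}\sqrt{k/N}\ge cr^2 .
\]
Place $v=\lfloor N/(2k)\rfloor$ players at each of the points $4^{-j}(l+y)$ and $4^{-j}(l+y')$. Place the rest of the $N$ players at the origin.

For $i\le j$, the occupied points inside each open cell of side $4^{-i}$ are symmetric under the reflection of that cell. Hence $(f_{i,\alpha},\mu_0)=0$. For $i>j$, all occupied points lie on the boundaries of such cells, where $f_{i,\alpha}$ vanishes. This proves (a) and (b). The expectation in (c) equals
\[
4^{-js}|\psi(y)|\,\frac kN\,\E|\zeta_1+\dots+\zeta_{2v}|\ge c\,4^{-js}\sqrt{k/N}\ge cr^2 .
\]
Finally, $r_*\le Cr$ by Theorem \ref{thrates}, and $r\sqrt N\to\infty$. Lemma \ref{lemlow} gives \eqref{bias}.

(ii) By Theorem \ref{thlow} it suffices to find an initial state with $r_*^2\ge c\sqrt{\log N/N}$. Put $m=\lceil N^{1/4}\rceil$ and $k=\lfloor N/m^2\rfloor$.

Let $U_i,U_i'$, $i\le k$, be independent and uniform in $[1/3,2/3]^2$. The theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} says that, for large $k$, the shortest matching of the two samples has expected length at least $c\sqrt{k\log k}$. By Kantorovich duality, this length is at most $\max_{f\in K_1}\sum_i[f(U_i)-f(U_i')]$. Symmetrization and Jensen's inequality, with $\E|\zeta_i|=1$, bound its expectation by $2\E\max_{f\in K_1}\sum_i\zeta_if(U_i)$. So there are nonrandom points $y_1,\dots,y_k\in[1/3,2/3]^2$ with
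\[
\E\max_{f\in K_1}\sum_{i\le k}\zeta_if(y_i)\ge c\sqrt{k\log k}.
\]
At the price of a smaller $c$, a fixed cutoff lets us restrict the maximum to functions supported in $(0,1)^2$.

Place one player at each point $(l+y_i)/m$, where $l\in\{0,\dots,m-1\}^2$, and place the rest at the origin. For any choice of such functions $f_l$, the function $m^{-1}\sum_lf_l(mz-l)$ belongs to $K_1$ and is bounded by $1/m$. Therefore
\[
\om(1/m)\ge c\,\frac mN\sqrt{k\log k}\ge c\sqrt{\log N/N}.
\]
For large $N$ this exceeds $m^{-2}$. Hence $r_*\ge1/m$, and $r_*^2=\om(r_*)\ge\om(1/m)$.
\end{proof}

\section{Appendix}

\subsection{Notations}

We write $C(Z)$ for the continuous functions on $Z$ with the supremum norm $\|\cdot\|$, and $\PC(Z)$ for the probability laws with the weak topology. We put $(f,\nu)=\int f\,d\nu$. The measure with density $f$ with respect to $\nu$ is $f\nu$, and $\nu(y)$ is the mass of the point $y$. The usual norms on $\R^m$ are $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$.

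Positive constants $c,C$ may change from line to line. We use that $\E|\zeta_1|=1$, $\E\zeta_1^2=2$ and $\E|\zeta_1+\dots+\zeta_m|\ge c\sqrt m$.

\subsection{The martingale of imitation}

For the chain $\mu^N_t$ with an arbitrary rule $b_N$, put $\rho^N_t=R(\cdot,\mu^N_t,b_N(\mu^N_t))$ and
\[
p_t=\exp\int_0^t[\rho^N_s-(\rho^N_s,\mu^N_s)]\,ds,\qquad\gamma_t=\frac{\mu^N_t}{p_t},\qquad\xi_t=\gamma_t-\mu_0 .
\]
These measures live on the finite set $Z_0=\{z_1,\dots,z_N\}$. Write $\|f\|_0=\max_{Z_0}|f|$.

\begin{lemma}\label{lemmart}
The process $\xi_t$ is a martingale. There is $C=C(T)$ such that, for bounded predictable functions $h_t$ on $Z_0$,
\begin{equation}\label{qv}
\E\Big(\int_0^T(h_t,d\xi_t)\Big)^2\le\frac CN\,\E\int_0^T(h_t^2,\mu_0+\xi_t)\,dt,
\end{equation}
and, for nonrandom $f$ and $v>0$,
\begin{equation}\label{bern}
\Prob\Big(\sup_{t\le T}|(f,\xi_t)|>C\sqrt{\frac vN}\,\|f\|_2+C\frac vN\|f\|_0\Big)\le2e^{-v}.
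\end{equation}
\end{lemma}

\begin{proof}
A player passes from $y$ to $z$ at the total rate
\[
\lambda_t(y,z)=N\mu_t^N(y)\mu^N_t(z)[\rho^N_t(z)-\rho^N_t(y)]^+ .
\]
So the drift of $\mu^N_t(z)$ is $[\rho^N_t(z)-(\rho^N_t,\mu^N_t)]\mu^N_t(z)$. Hence $\gamma_t(z)$ has zero drift. It is bounded on $[0,T]$, and is therefore a martingale.

In this transition $N(h,\gamma)$ jumps by $j_t(y,z)=h_t(z)/p_t(z)-h_t(y)/p_t(y)$. Put $Q=e^{2T}$. Since $1/p_t\le Q$ and $|\rho^N_t|\le1$,
\begin{equation}\label{jumps}
\sum_{y,z}\lambda_t(y,z)j_t(y,z)^2\le8N(h_t^2/p_t^2,\mu_t^N)\le8QN(h_t^2,\gamma_t).
\end{equation}
This proves \eqref{qv}.

Now let $\|f\|_0\le c_0:=\min\{1/(4Q),1/(32QT)\}$, and take $h_t=f+32Q(T-t)f^2$. Then $|h_t|\le2|f|$ and $|j_t|\le1$, so that $e^{j_t}-1-j_t\le j_t^2$. By \eqref{jumps}, the drift of $\exp\{N(h_t,\gamma_t)\}$, divided by its value, is at most
\[
-32QN(f^2,\gamma_t)+8QN(h_t^2,\gamma_t)\le0 .
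\]
So this exponential is a supermartingale on $[0,T]$. Since $h_t\ge f$ and $\gamma_t\ge0$, the maximal inequality gives
\[
\Prob\Big(\sup_{t\le T}(f,\xi_t)>32QT\|f\|_2^2+v/N\Big)\le e^{-v}.
\]
For a general $f$ with $\|f\|_0>0$, apply this to $\pm\alpha f$ with $\alpha=\min\{c_0/\|f\|_0,\ \sqrt{v/N}/\|f\|_2\}$. This yields \eqref{bern}.
\end{proof}

\subsection{Suprema over a payoff class}

We use the following known comparison result. Let $U\subset\R^m$ be a compact set containing $0$. Let $(X_u)_{u\in U}$ be a process with values in a normed space, continuous in $u$, with $X_0=0$ and
\[
\Prob\big(\|X_u-X_{u'}\|>\sqrt v\,|u-u'|_2+v|u-u'|_\infty\big)\le2e^{-v},\qquad v>0 .
\]
Then, with an absolute constant,
\begin{equation}\label{chain}
\Big(\E\sup_{u\in U}\|X_u\|^3\Big)^{1/3}\le C\,\E\sup_{u\in U}\sum_{i=1}^m\zeta_iu_i .
\end{equation}
Indeed, Theorem 3.5 of \cite{Di} bounds the left side by a constant times the sum $\gamma_2(U,|\cdot|_2)+\gamma_1(U,|\cdot|_\infty)$ of Talagrand's functionals. (The additional moment term in that theorem is bounded by multiples of the two diameters of $U$, and hence by a multiple of the same sum.) Talagrand's theorem on exponential processes \cite{Ta} bounds this sum by a constant times the expectation on the right. Finite subsets of $U$ suffice, by continuity.

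\begin{lemma}\label{lemsup}
Let $\ka\ge1$ and $\eta>0$. Let $\Phi(z,v,w)$ be a nonrandom function on $Z_0\times[-\ka,\ka]^2$ that is $\ell$-Lipschitz in $(v,w)$ and vanishes for $v=w=0$. Write $\Phi(f,g)$ for the function $z\mapsto\Phi(z,f(z),g(z))$. With suprema over $t\le T$ and $f,g\in\ka K$, put
\[
Y(r)=\sup\{|(\Phi(f,g),\xi_t)|:\ \|f\|_2\le r,\ \|g\|_2\le r\},
\]
\[
W=\sup\{|(\Phi(f,g),\xi_t)|-\eta\|f\|_2^2-\eta\|g\|_2^2\}.
\]
Then $(\E Y(r)^3)^{1/3}\le C\om(r)$ and $\E W\le Cr_*^2$. The constant $C$ depends only on $T,\ka,\ell,\eta$.
\end{lemma}

\begin{proof}
Let $U\subset\R^{2N}$ be the set of vectors $u=(f(z_i),g(z_i))_{i\le N}$ for the pairs that occur in $Y(r)$. If $h=\Phi(f,g)-\Phi(f',g')$, then
\[
\|h\|_2\le2\ell\,|u-u'|_2/\sqrt N,\qquad\|h\|_0\le2\ell\,|u-u'|_\infty .
\]
Let $X_u$ be the path $t\mapsto cN(\Phi(f,g),\xi_t)$, with the supremum norm on $[0,T]$. By \eqref{bern}, it satisfies the hypothesis of \eqref{chain} if $c=c(T,\ell)$ is small. The expectation on the right of \eqref{chain} equals $2N\ka\,\om(r/\ka)\le2N\ka\,\om(r)$. This proves the first bound.

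For the second, we sort the pairs by the dyadic size of $\max(\|f\|_2,\|g\|_2)$. This gives
\[
0\le W\le Y(r_*)+\sum_{j\ge1}\big[Y(2^jr_*)-\eta\,4^{j-1}r_*^2\big]^+ .
\]
Now $(y-a)^+\le y^3/a^2$ for $y\ge0$ and $a>0$, and $\om(2^jr_*)\le2^jr_*^2$ by \eqref{rstar}. So the $j$th term of the sum has expectation at most $C2^{-j}r_*^2$. Summation over $j$ completes the proof.
\end{proof}

\end{document}
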